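# Induction Without a Previous Token Head: Two Gradient Steps in a Simplified Transformer

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers are thought to complete $[\ldots,a,b,\ldots,a]$ with $b$ by composing two heads, the first of which attends to the previous token. Bietti et al. (2023) showed how three gradient steps build this circuit in a simplified two-layer transformer. We determine how far the number three can be lowered, for their uniform single-trigger data, zero initialization, and positional embeddings that enter only the first layer's attention scores.

For large vocabulary size $N$ and sequence length $T$, the answer is two. When the second layer's query is the current token embedding, the first two steps already give accuracy $1-O(\log T/T)$, *while the first layer still attends uniformly*. Width and sample size $\mathrm{poly}(T)\,N\log N$ suffice. One step gives accuracy $O(T^{-1/2}+N^{-1})$ at every width.

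When the query is the whole residual stream, we compute the limiting two-step accuracy for orthonormal embeddings, population gradients, a small first step and $N\gg T$. It passes from 0 to 1 at $N\asymp T^{3/2}/\sqrt{\log T}$. Finally, concentrating attention on the answer over a uniform first layer requires weights of order $T^2$, whereas order $\log T$ suffices with a previous token head.

## 1 Introduction

The induction head is the best understood circuit behind in-context learning [5, 13]. In the standard account, a *previous token head* writes each token into the next position. A second head then searches these records for the current token and copies the token stored beside the match.

Bietti et al. [1] explained how gradients can assemble this circuit. Their Theorem 3 uses three steps. The first trains the output matrix, the second trains the upper attention layer, and the third creates the previous token head. They argue that after two steps the model tends to output the matched token itself, so that its predictions remain poor [1, Appendix B.3.3].

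We show that the third step can be omitted. The analysis in [1] removes the token embedding from the keys of the second layer. When that term is kept, the second gradient also stores a negative association between each token and itself. Together with the running averages produced by an untrained first layer, this association locates the answer exactly.

Our results concern the uniform data of [1], zero initialization, and positions that enter only the first layer's attention scores. They are as follows.

- **Two steps suffice.** With the token embedding as query, two steps give accuracy $1-O(\log T/T)$ for every $N\ge4$, at finite width and sample size. The trained model also handles longer sequences and repeated triggers, under a mild regularity condition (Theorem 3).
- **A vocabulary threshold.** With the whole residual stream as query, the best two-step accuracy tends to $\int_0^1e^{-\theta x^2/2}dx$, where $\theta=\lim T^3/(N^2\log T)$. This assumes orthonormal embeddings, population gradients, a small first step and $N\gg T$ (Theorem 4).
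- **One step does not suffice.** Its accuracy is $O(T^{-1/2}+N^{-1})$ for every width, batch and step size (Theorem 5).
- **The cost of a uniform first layer.** With weights of size $B$, where $\log^2T\le B\le T^2$, the best probability of concentrating attention on the answer is $\Theta(\sqrt B/T)$ (Theorem 6).

**Related work.** Analyses of induction head training [1, 2, 4, 11, 12, 17] produce a first layer that selects preceding tokens. Two of the closest results use two gradient steps. Edelman et al. [4] train both parts of the usual circuit in a reduced model. Kawata et al. [8] train one layer whose input already contains the previous token. Vural et al. [16] obtain finite-width and finite-sample results for one layer, with the relevant position marked in the input. Experiments in [6] find that accuracy arrives together with the previous token head. To our knowledge, no earlier learning guarantee dispenses with both this head and a built-in substitute.

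The fact that uniform causal attention produces a signal decaying as $1/t$ is used by Kazemnejad et al. [9]. Wang and Sato [17] build on it to construct a three-layer induction circuit without positional embeddings, whose middle layer is a previous token head. Both [1] and [11] observe that an untrained first layer gives the second layer a useful gradient. Dong et al. [3] find experimentally that induction survives freezing the key and query matrices when the remaining weights are trained.

Lower bounds for induction are known for one-layer transformers of limited size and precision [14], and for a single bilinear attention score [10]. Theorem 5 concerns arbitrary logits that are additive over positions. Its counting step adapts the first-moment bound for longest increasing subsequences [7].

## 2 Background

**Transformer architecture.** The embeddings $w_E(k),w_U(k)\in\mathbb R^d$, $k\in[N]$, and the matrices $W_V^1,W_O^1,W_V^2\in\mathbb R^{d\times d}$ are frozen, with independent $\mathcal N(0,1/d)$ entries. The matrix $W_E$ has columns $w_E(k)$, and $W_U$ has rows $w_U(k)^\top$. Put $w_1(k)=W_O^1W_V^1w_E(k)$. Given positional embeddings $p_t$ and an input $z_{1:\ell}$, the model computes

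$$x_t=w_E(z_t)+\sum_{s\le t}A_{ts}\,w_1(z_s),\qquad A_{t,\cdot}=\operatorname{softmax}_{s\le t}\big(p_s^\top W_K^1p_t\big),$$

$$\sigma=\operatorname{softmax}_{t\le\ell}\big(x_t^\top W_K^2x_Q\big),\qquad \xi=W_U\Big(x_\ell+W_O^2W_V^2\sum_t\sigma_tx_t\Big).\tag{1}$$

The trainable matrices are $W_K^1,W_K^2,W_O^2$. We consider the *token query* $x_Q=w_E(z_\ell)$ and the *full query* $x_Q=x_\ell$.

The token query, the placement of positional embeddings and the absence of a feed-forward layer follow [1, Appendix B.3.3]. Unlike that analysis, we keep the whole residual stream in the second layer's keys and values, and we do not linearize the softmax.

In the *orthonormal model*, the $3N$ vectors $w_U(k),w_E(k),w_1(k)$ are orthonormal, and so are the $2N$ vectors $W_V^2w_E(k),W_V^2w_1(k)$. This is the limit $d\to\infty$.

**Induction head mechanism.** The circuit of [1] consists of suitable multiples of

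$$W_K^1=\sum_tp_{t-1}p_t^\top,\qquad W_K^2=\sum_kw_1(k)w_E(k)^\top,\qquad W_O^2=\sum_kw_U(k)\big(W_V^2w_E(k)\big)^\top.\tag{2}$$

**Notation.** Logarithms are natural, and constants in $O(\cdot)$ are absolute. For matrices, $O(\cdot)$ bounds every entry. We write $\varepsilon=1/(N-1)$, $e_k$ for the standard basis of $\mathbb R^N$, and $P=I-\mathbf 1\mathbf 1^\top/N$.

## 3 Synthetic Setup

**Data model.** A sample from $\mathcal D_T$ has a uniform trigger $q\in[N]$ and an independent uniform position $r\in[T-1]$. We set $z_r=z_T=q$ and draw the other tokens independently and uniformly from $[N]\setminus\{q\}$. The label is $y=z_{r+1}$.

This is the distribution of [1, Appendix B.3], since both give equal probability to all sequences whose last token occurs exactly once before. It includes the case $r=T-1$, where $y=q$.

A prediction is *correct* if $\xi_y>\xi_k$ for all $k\ne y$. The *accuracy* is the probability of a correct prediction under $\mathcal D_T$.

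**Training.** All three trainable matrices start at zero. *Two-step training* takes a gradient step of size $\eta_1$ on $W_O^2$, followed by a step of size $\eta_2$ on $W_K^2$. Each step uses the cross-entropy loss, on $n$ fresh samples or on the population. These are the first two steps of [1]. The matrix $W_K^1$ stays at zero.

**Test sequences.** We call $z_{1:\ell}$ a *recall sequence* with trigger $q$ and output $o\ne q$ if $z_\ell=q$, the token $q$ occurs earlier, and every earlier occurrence is followed by $o$. The other tokens are arbitrary, and the label is $o$. We write $r$ for the first occurrence of $q$, and $\mathcal O$ for the set of positions immediately after an occurrence.

## 4 Induction from Running Frequencies

When $W_K^1=0$, we have $A_{ts}=\mathbb 1\{s\le t\}/t$. From now on $A$ denotes this matrix. The first layer writes the running frequencies

$$f_t=\frac1t\sum_{s\le t}e_{z_s}$$

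into the residual stream. Once the trigger has appeared, its frequency $f_t(q)$ falls at every position that holds another token. Among those positions, it is therefore largest immediately after an occurrence of $q$. A penalty on the trigger's own positions completes the mechanism.

**Lemma 1 (Frequencies locate the output).** *Consider a recall sequence of length $\ell$. Let $a>0$, $b\ge2a/(r+1)$, and*

$$S_t=a f_t(q)-b\,\mathbb 1\{z_t=q\}.$$

*Then $\max_{s\in\mathcal O}S_s\ge S_t+a/\ell^2$ for every $t\notin\mathcal O$.*

The choice $a=b$ is always allowed. In the orthonormal model, take $W_O^2$ from (2), together with

$$W_K^1=0,\qquad W_K^2=B\sum_k\big(w_1(k)-w_E(k)\big)w_E(k)^\top.\tag{3}$$

For $B$ large enough, this model is correct on all recall sequences up to any prescribed length.

## 5 Theoretical Results on Learning Dynamics

We now show that gradients find a memory of the form (3), with unequal coefficients on its two terms. Proofs are in Appendix B.

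**The two gradients.** Put $\phi_t=(e_{z_t},f_t)\in\mathbb R^{2N}$ and $\bar\phi=\frac1T\sum_t\phi_t$. These are the coordinates of the residual stream: $x_t=F\phi_t$, where $F=[W_E,\;W_O^1W_V^1W_E]$. When predictions are uniform, the two population updates are described by the following matrices.

**Lemma 2 (Memories stored by the two steps).** *Let $N\ge4$ and let $T$ exceed an absolute constant. Under $\mathcal D_T$,*

$$M_O:=\mathbb E\big[(e_y-\mathbf 1/N)\bar\phi^\top\big]=\frac{\kappa}{T(N-1)}\,[P,\;\rho P],$$

*where $\frac12\le\kappa\le T$ and $\rho=1+O(T^{-1/2})$. With $v_t=\mathbb 1\{z_t=y\}+\rho f_t(y)$,*

$$M_K:=\mathbb E\Big[\frac1T\sum_tv_t(\phi_t-\bar\phi)\phi_T^\top\Big]=\frac1{T(N-1)}\begin{pmatrix}-bP&b'P\\ aP&a'P\end{pmatrix},$$

*where*

$$a=\frac{2(1-2\varepsilon)\log T+O(1)}T,\qquad b=\Big(\frac1T+2\varepsilon\Big)\big(1+O(T^{-1/2})\big).$$

*If $N\ge T$, then also $b'=(1+O(\log T/T))/N+O(T^{-2})$ and $a'=O(\log T/T^2)$.*

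The token query keeps only the first block column of $M_K$. The coefficient $a$ is the matching association studied in [1]. The coefficient $-b$ is lost if the keys contain only the first layer's output. Since $a/b\le3\log T$, the penalty is strong enough for Lemma 1 unless the trigger first appears very early.

**Learning in two steps.** Call a recall sequence *regular* if $r\ge6\log T$ and $f_t(k)\le0.9$ for all $k$ and all $t\ge r$. Here $T$ is the training length.

**Theorem 3 (Two steps suffice).** *There are absolute constants $c,C,T_0>0$ such that the following holds. Let $N\ge4$, $L\ge T\ge T_0$ and $\zeta\in(0,1)$. Run two-step training on $\mathcal D_T$ with the token query and*

$$d,n\ge CNT^6L^4\log(N/\zeta),\qquad\eta_1=\frac{cN}{T^2L^2},\qquad\eta_2\ge CNT^5L^4\log L.$$

*With probability at least $1-\zeta$ over the frozen weights and the samples, the trained model is correct on every regular recall sequence of length at most $L$. In particular, its accuracy is at least $1-C\log T/T$.*

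No relation between $N$ and $T$ is needed, whereas the error estimate in [1, Appendix B.3.2] requires $N\gg T^2$. The test sequences need not resemble the training data. They may come from any bigram model, with any number of triggers and occurrences, provided they are regular recall sequences.

**The role of the query.** The full query also contains the token counts of the whole sequence. Through the coefficient $b'$, a token that happens to occur twice can receive a bonus and overtake the answer. The next theorem measures this effect exactly in the limit.

**Theorem 4 (Vocabulary threshold for the full query).** *Run two-step training on the population loss, in the orthonormal model with the full query. Let $T\to\infty$ with*

$$N/T\to\infty,\qquad\frac{T^3}{N^2\log T}\to\theta\in[0,\infty],\qquad0<\eta_1\le N/T^2.$$

*Put $\Psi(\theta)=\int_0^1e^{-\theta x^2/2}dx$ and $\Psi(\infty)=0$. For every choice of $\eta_2\ge0$, the accuracy is at most $\Psi(\theta)+o(1)$. If $\eta_1\eta_2\ge4N^2T^5$, it converges to $\Psi(\theta)$.*

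Thus two steps succeed with the full query when $N\gg T^{3/2}/\sqrt{\log T}$, which includes the regime of [1]. The threshold compares two distances. The bonus offsets about $T^2/(N\log T)$ positions of frequency decay, and the first repeated token lies about $N/T$ positions after the answer.

## 6 Lower Bounds

This section shows that two steps are necessary, and identifies what a previous token head saves. Proofs are in Appendix C.

**One step fails.** At initialization $W_O^2=0$, so the gradient with respect to $W_K^2$ vanishes. After one step, even a simultaneous step on all three matrices, we still have $W_K^2=0$. Neither attention pattern then depends on the tokens, so the logits are additive over positions.

**Theorem 5 (Additive logits).** *Let $N\ge2$ and $T\ge3$. Suppose that for each trigger $q$ there are vectors $H_s(j)\in\mathbb R^N$ such that $\xi(z)$ is a positive multiple of $\sum_{s\le T}H_s(z_s)$ on all sequences ending in $q$. Then the accuracy is $O(T^{-1/2}+N^{-1})$.*

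*In particular, this bound holds for model (1) after one gradient step from zero, for every width, batch and step size.*

The bound persists under any amount of training that leaves $W_K^2=0$. The multiple may depend on $z$, so the theorem also covers one-layer, single-head softmax transformers with a linear readout: multiply their logits by the softmax denominator.

**A uniform first layer needs large weights.** The margin $a/\ell^2$ in Lemma 1 is small. No other choice of the second layer avoids this cost.

**Theorem 6 (Weight size).** *Let $W_K^1=0$, with arbitrary width, embeddings and $W_K^2$, and either query. Suppose that $B>0$ and $|w_1(k)^\top W_K^2x_Q|\le B$ for all $k$ and all queries arising under $\mathcal D_T$. Then*

$$\mathbb P\big(\sigma_{r+1}\ge2/3\big)\le\frac{4+5\sqrt B}{T-1}.$$

*Conversely, let $T\ge5$ and $\log^2T\le B\le T^2$. In the orthonormal model, construction (3) satisfies the hypothesis, and this probability is at least $(\sqrt B/3-2)/(T-1)$.*

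Concentrating attention with constant probability therefore requires $B=\Omega(T^2)$. In contrast, with orthonormal token and positional embeddings, scaling the two key matrices in (2) by $C\log T$ gives $\sigma_{r+1}\ge2/3$ whenever $r\ge2$.

## 7 Discussion

In the setting studied here, learning the in-context task from zero takes exactly two gradient steps, and a previous token head is not required. That head does reduce the weights needed for concentrated attention from order $T^2$ to order $\log T$. This may help explain why it appears in longer training runs, which we have not analyzed.

Our learning theorems do not cover positional embeddings added to the residual stream, nonuniform training data, or random initialization of the trainable matrices. Theorem 6 bounds attention mass, and does not bound accuracy under an arbitrary readout. The powers of $T$ and $L$ in Theorem 3 are not optimized, and we make no claim about the small widths used in the experiments of [1].

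## Appendix A. Random Embeddings

Define the Gram matrices $G_U=W_UW_U^\top$, $G=F^\top F$ and $G_V=(W_V^2F)^\top W_V^2F$.

**Lemma 7.** *Let $\delta,\zeta\in(0,1)$ and $d\ge C\delta^{-2}(N+\log(1/\zeta))$, for a large absolute constant $C$. With probability at least $1-\zeta/2$, the matrices $G_U-I$, $G-I$, $G_V-I$ and $W_UF$ have operator norm at most $\delta$.*

*Proof.* The singular values of a $d\times k$ matrix with independent $\mathcal N(0,1/d)$ entries lie within $(\sqrt k+u)/\sqrt d$ of 1, with probability at least $1-2e^{-u^2/2}$ [15, Corollary 5.35].

Let $\Gamma$ be such a matrix of size $d\times d$, independent of a matrix $X$ of full column rank. Then $\Gamma X=Y(X^\top X)^{1/2}$, where, conditionally on all the other weights, $Y$ has independent $\mathcal N(0,1/d)$ entries.

Apply this with $\Gamma=W_V^1$ and then with $\Gamma=W_O^1$. We obtain $W_O^1W_V^1W_E=YR$, where $Y$ is Gaussian and independent of $W_U,W_E$, and $\|R-I\|=O(\delta/\sqrt C)$. Now apply the singular value bound to $[W_U^\top,W_E,Y]$. The Gram matrix of $[W_U^\top,F]$ is then within $O(\delta/\sqrt C)$ of the identity. One more application, with $\Gamma=W_V^2$ and $X=F$, handles $G_V$. A union bound over these finitely many events completes the proof. ∎

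## Appendix B. Analysis of the Gradient Steps

### B.1 Proof of Lemma 2

The distribution $\mathcal D_T$ is invariant under permutations of the vocabulary. Each $N\times N$ block of $M_O$ and $M_K$ therefore commutes with all permutation matrices. Its columns sum to zero, so it equals $P$ times its trace divided by $N-1$. It remains to compute the traces.

Put $h_s=\sum_{t=s}^T1/t$. Exchanging sums gives $\sum_sh_s=T$ and $\sum_sh_s^2\le2T$.

**The output matrix.** We have $\bar\phi=\frac1T\sum_s(e_{z_s},h_se_{z_s})$. With $\kappa_s=\mathbb P(z_s=y)-1/N$, it follows that

$$\kappa=\sum_s\kappa_s,\qquad\rho\kappa=\sum_sh_s\kappa_s.$$

Let $m=1+(T-4)\varepsilon-(T-1)/N$. Conditioning on $r$ gives

$$(T-1)\kappa_s=\begin{cases}m-1+\varepsilon&s=1,\\ m&2\le s\le T-2,\\ m+1+\varepsilon&s=T-1,\\ m-(T-4)\varepsilon&s=T.\end{cases}$$

Hence $(T-1)\kappa=T(m-\varepsilon)+6\varepsilon$ and $(T-1)\rho\kappa=Tm+O(\log T)$. Since $\varepsilon\le1/3$, for $T\ge35$ we have

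$$m-\varepsilon=1-4\varepsilon+\frac{(T-1)\varepsilon^2}{1+\varepsilon}\ge\frac{1+T\varepsilon^2}2\ge\max\Big\{\frac12,\varepsilon\sqrt T\Big\}.$$

This gives $\kappa\ge1/2$ and $\rho=1+O(T^{-1/2})$. The bound $\kappa\le T$ follows from $\kappa_s\le1$.

**The key-query matrix.** Let $u_s$ be the standard basis of $\mathbb R^T$. Let $\chi_k\in\{0,1\}^T$ indicate the positions of token $k$, so that $\chi_q=u_r+u_T$ and $v=(I+\rho A)\chi_y$. Let $\mu_t$ be the number of occurrences of $z_t$ in the whole sequence. Define the bilinear forms

$$K_0(w,w')=\big\langle(I+\rho A)w,\;(I-\mathbf 1\mathbf 1^\top/T)w'\big\rangle,\qquad K_1(w,w')=K_0(w,Aw').$$

Both vanish if either argument is constant, because $A\mathbf 1=\mathbf 1$. The traces of the four blocks give

$$-b=\mathbb EK_0(\chi_y,\chi_q),\quad a=\mathbb EK_1(\chi_y,\chi_q),\quad b'=\mathbb EK_0(\chi_y,\mu/T),\quad a'=\mathbb EK_1(\chi_y,\mu/T).\tag{4}$$

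On basis vectors,

$$K_0(u_s,u_t)=\mathbb 1\{s=t\}+\frac{\rho\,\mathbb 1\{s\le t\}}t-\frac{1+\rho h_s}T,$$

$$K_1(u_s,u_t)=\frac{\mathbb 1\{s\ge t\}}s+\rho\sum_{i=\max(s,t)}^T\frac1{i^2}-\frac{(1+\rho h_s)h_t}T.$$

All these entries are $O(1)$. Summing them, using the two facts about $h_s$ and $\sum_r\sum_{i=r+1}^Ti^{-2}=\log T+O(1)$, gives:

| Quantity | $i=0$ | $i=1$ |
|---|---|---|
| $X_i=\sum_{r\le T-2}K_i(u_{r+1},\,u_r+u_T)$ | $-2-\rho+O(\log T/T)$ | $(1+\rho)\log T+O(1)$ |
| $Y_i=\sum_{r\le T-2}K_i(u_r+u_T,\,u_r+u_T)$ | $2T+O(\log T)$ | $(1+\rho)\log T+O(1)$ |
| $Z_i=K_i(u_{T-1}+u_T,\,u_{T-1}+u_T)$ | $2+O(1/T)$ | $O(1/T)$ |

For $r\le T-2$ we have $\mathbb E[\chi_y\mid r]=\varepsilon\mathbf 1+(1-\varepsilon)u_{r+1}-\varepsilon\chi_q$. For $r=T-1$ we have $\chi_y=\chi_q$. Thus

$$(T-1)\,\mathbb EK_i(\chi_y,\chi_q)=(1-\varepsilon)X_i-\varepsilon Y_i+Z_i.$$

Substituting from the table,

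$$(T-1)b=\rho+2\varepsilon T+O\Big(\varepsilon\log T+\frac{\log T}T\Big),\qquad(T-1)a=(1-2\varepsilon)(1+\rho)\log T+O(1).$$

These imply the stated estimates for $a$ and $b$.

**The remaining blocks.** Assume $N\ge T$. We have

$$\mathbb E[\mu\mid r]=(1+(T-3)\varepsilon)\mathbf 1+(1-(T-3)\varepsilon)\chi_q.$$

For independent uniform tokens, the equality indicators of two different pairs are independent, even if the pairs share a position. Given $r$, the covariance of $(\chi_y)_s$ and $\mu_t$ is therefore $\varepsilon(1-\varepsilon)$ when $r\le T-2$, $s\notin\{r,r+1,T\}$ and $t\in\{s,r+1\}$. It is zero otherwise. Consequently,

$$\mathbb EK_i(\chi_y,\mu)=(1-(T-3)\varepsilon)\,\mathbb EK_i(\chi_y,\chi_q)+\frac{\varepsilon(1-\varepsilon)}{T-1}\sum_{r\le T-2}\ \sum_{s\notin\{r,r+1,T\}}K_i(u_s,u_s+u_{r+1}).$$

The sum of $K_i(u_s,u_{r+1})$ over all $s$ is zero, so omitting three terms leaves $O(1)$. The inner sum is thus $T+O(\log T)$ for $i=0$ and $O(\log T)$ for $i=1$. Since $N\ge T$, we also have $b=O(1/T)$ and $a=O(\log T/T)$. Dividing by $T$ gives the estimates for $b'$ and $a'$. ∎

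### B.2 Proof of Theorem 3

Put $\delta'=c/(T^2L^2)$ and $\delta=\delta'/(480T)$, so that $\eta_1=N\delta'$. We choose $c$ small, and then $C$ large. Assume the event of Lemma 7.

**The updates in coordinates.** Write $x_Q=F\psi$, where $\psi=(e_q,0)$. Set $V=W_UW_O^2W_V^2F$ and $W=F^\top W_K^2F$. The attention scores are $\phi_t^\top W\psi$, and the logits are

$$\xi=W_UF\phi_\ell+V\sum_t\sigma_t\phi_t.$$

Define

$$\alpha=\frac{\eta_1\kappa}{T(N-1)},\qquad\gamma=\frac{\eta_2\alpha}{T(N-1)}\ge\frac{\eta_1\eta_2}{2T^2N^2}.\tag{5}$$

By Lemma 2, $240\delta\le\alpha\le2\delta'$.

Let $\hat p$ and $\hat p'$ be the predicted distributions before the first and second steps. Let $\hat{\mathbb E}$ denote an average over the relevant batch. The chain rule, as in [1, Lemmas 2 and 4], gives the exact identities

$$V=\eta_1G_U\hat M_OG_V,\qquad\hat M_O=\hat{\mathbb E}\big[(e_y-\hat p)\bar\phi^\top\big],$$

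$$W=\eta_2\alpha\,G\hat M_KG,\qquad\hat M_K=\hat{\mathbb E}\Big[\frac1T\sum_t\hat v_t(\phi_t-\bar\phi)\psi^\top\Big],\qquad\hat v_t=\frac{(e_y-\hat p')^\top V\phi_t}\alpha.\tag{6}$$

Let $M_K^0$ be $M_K$ with its second block column replaced by zero, that is, with $\psi$ in place of $\phi_T$.

**Sampling error.** Each of $\bar\phi_j$, $\psi_j$ and $\mathbb 1\{y=k\}$ lies in $[0,1]$ and has mean at most $1/N$. Every entry of the integrands defining $M_O$ and $M_K^0$ is bounded in absolute value by a constant times one of these variables. All these quantities are therefore bounded and have variance $O(1/N)$.

By Bernstein's inequality, each batch average deviates from its mean by more than $\delta/N$ with probability at most $2\exp(-\Omega(n\delta^2/N))$. There are $O(N^2)$ averages. With probability at least $1-\zeta/2$, none deviates by this much. Assume this event as well.

**The first step.** The initial logits are $O(\delta)$, so $\hat p_k=(1+O(\delta))/N$. Hence $\hat M_O=M_O+O(\delta/N)$.

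The absolute value of entry $(k,j)$ of $\hat M_O$ is at most $\hat{\mathbb E}[(\mathbb 1\{y=k\}+\hat p_k)\bar\phi_j]$. All absolute row and column sums are therefore $O(1/N)$. The operator norm is at most the geometric mean of the largest row sum and the largest column sum, so $\|\hat M_O\|=O(1/N)$. Multiplication by $G_U$ and $G_V$ then changes each entry by $O(\delta/N)$. It follows that

$$V=\alpha\big([P,\rho P]+O(\delta')\big).\tag{7}$$

**The second step.** The logits are now $O(\delta')$, so $\hat p'_k=(1+O(\delta'))/N$. By (7),

$$\hat v_t=v_t-\frac{1+\rho}N+O(\delta').$$

The constant term cancels because $\sum_t(\phi_t-\bar\phi)=0$. Since $\hat{\mathbb E}\psi_j\le2/N$, we get $\hat M_K=M_K^0+O(\delta'/N)$.

Entry $(i,j)$ of $\hat M_K$ is $O(\hat{\mathbb E}[\bar\phi_i\psi_j])$. The same row and column argument gives $\|\hat M_K\|=O(1/N)$, and so

$$W=\gamma\left[\begin{pmatrix}-bP&0\\ aP&0\end{pmatrix}+O(T\delta')\right].\tag{8}$$

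**Attention on a test sequence.** Fix a regular recall sequence of length $\ell\le L$. We have $\|\phi_t\|_1=2$ and $\|\psi\|_1=1$. By (8), its scores are, up to a common shift,

$$\gamma\Big(af_t(q)-b\,\mathbb 1\{z_t=q\}+O\Big(\frac c{TL^2}\Big)\Big).$$

For $T\ge T_0$, Lemma 2 gives $a\ge1/T$ and $a/b\le3\log T$. Since $r\ge6\log T$, Lemma 1 applies. For $c$ small, each position outside $\mathcal O$ has a score below the maximum by at least

$$\frac\gamma{2TL^2}\ge\frac{cC}4\log L.$$

For $C$ large, the total attention outside $\mathcal O$ is at most $1/200$.

**The prediction.** Fix $k\ne o$. For $t\in\mathcal O$, regularity and (7) give

$$(V\phi_t)_o-(V\phi_t)_k\ge\alpha\big(1-0.9\rho-O(\delta')\big)\ge\alpha/20.$$

At every other position the difference is at least $-3\alpha$. Its average under $\sigma$ is therefore at least $\alpha/30$. The term $W_UF\phi_\ell$ changes it by at most $4\delta\le\alpha/60$. Thus $\xi_o>\xi_k$.

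**Accuracy.** Under $\mathcal D_T$, the event that $r<6\log T$ or $r=T-1$ has probability $O(\log T/T)$. The trigger occurs only twice, so it cannot violate the frequency condition at $t\ge6\log T$. Some other token exceeds frequency $0.9$ at such a position with probability at most

$$2^t(N-1)^{1-0.9t}\le3(3/4)^t.$$

The sum over $t\ge6\log T$ is $O(1/T)$. All remaining samples are regular recall sequences. ∎

### B.3 Proof of Theorem 4

**The learned scores.** Use (5) and (6) with population averages and $\psi=\phi_T$. The Gram matrices are identities and $W_UF=0$. Hence $V=\alpha[P,\rho P]$ exactly, and $\alpha\le2/T^2$.

By permutation symmetry, $\hat M_K$ has the block form of Lemma 2. Its coefficients are given by (4), with $\chi_y$ replaced by $\chi_y-w$, where $w_t=\hat p'_{z_t}-1/N=O(\alpha/N)$. The second arguments in (4) have entries in $[0,1]$, so each coefficient changes by $O(\alpha T/N)=O(1/(NT))$. Keeping the same names, we have

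$$a\sim\frac{2\log T}T,\qquad b\sim\frac1T,\qquad b'=\frac{1+o(1)}N+O(T^{-2}),\qquad a'=O\Big(\frac{\log T}{T^2}\Big).$$

Up to a common shift, the score vector is $\gamma(aA\chi_q-b\chi_q+b'\mu/T+a'A\mu/T)$. Write $\mu=\mathbf 1+\chi_q+\nu$. Then $\nu_t=0$ at trigger positions, and elsewhere $\nu_t$ counts the other occurrences of $z_t$. After another shift, the score vector is $gS$, where $g=\gamma(a+a'/T)/T^2$ and

$$S=T^2A\chi_q-\omega\chi_q+\beta\nu+\beta'A\nu,$$

$$\omega\sim\frac{T^2}{2\log T},\qquad\beta=\frac{(1+o(1))T^2}{2N\log T}+O\Big(\frac1{\log T}\Big),\qquad\beta'=O(1).$$

Put $\lambda=T/N$. Then $\lambda\to0$, $\lambda\beta\to\theta/2$ and $|\beta|\log T=o(T)$.

**Typical sequences.** Fix $x,\tau\in(0,1)$ and condition on $r=\lceil x(T-1)\rceil$. For integers $k\ge1$ we have $\mathbb P(\nu_t\ge k)\le\lambda^k$. With probability $1-o(1)$, therefore,

$$\nu_{r+1}=0\qquad\text{and}\qquad\max_t\nu_t\le\log T.\tag{9}$$

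On this event, $\beta\nu_t+\beta'(A\nu)_t=o(T)$ uniformly in $t$. Thus $S_{r+1}\sim T/x$, while $S_t=o(T)$ for $t<r$, and $S_r,S_T<0$.

For $1\le j\le T-r-2$, we have $|(A\nu)_{r+1+j}-(A\nu)_{r+1}|\le j\log T/(r+1+j)$. Uniformly in $j$, this gives

$$S_{r+1+j}-S_{r+1}=\beta\nu_{r+1+j}-(1+o(1))D_j,\qquad D_j=\frac{T^2j}{(r+1)(r+1+j)}.\tag{10}$$

The quantity $D_j$ is increasing in $j$ and at least $j$. It is asymptotic to $j/x^2$ when $j=o(T)$.

For an integer $J=o(T)$, let $\mathcal E_J$ be the event that $\nu_{r+2}=\dots=\nu_{r+1+J}=0$. It says that these $J$ tokens are distinct and that the other non-trigger tokens avoid them. Given $r$, its probability is

$$(1-J\varepsilon)^{T-2-J}\prod_{i=0}^{J-1}(1-i\varepsilon)=\exp\big(-(1+o(1))J\lambda\big).\tag{11}$$

**Success.** Suppose that $\theta<\infty$ and $\eta_1\eta_2\ge4N^2T^5$. By (5), $g\ge(4-o(1))\log T$. Put

$$J=\lceil(1+\tau)|\beta|x^2\rceil+1,\qquad J'=2|\beta|\log T+2.$$

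The probability that $\nu_{r+1+j}\ge2$ for some $j\le J'$ is at most $J'\lambda^2$. This tends to zero, because $\lambda|\beta|$ is bounded and $\lambda\log T\to0$. Exclude this event, and assume (9) and $\mathcal E_J$. Then (10) is at most $-1/2$ for every $j$:

- If $j\le J$, the first term vanishes and $D_j\ge1$.
- If $J<j\le J'$, the first term is at most $|\beta|$, and $D_j\ge(1-o(1))((1+\tau)|\beta|+1)$.
- If $j>J'$, the first term is at most $|\beta|\log T$, and $D_j\ge J'$.

Hence $\sigma_{r+1}\ge1-Te^{-g/2}=1-o(1)$. By (9), all entries of $f_{r+1}$ are $o(1)$, so the prediction is correct. By (11), the conditional success probability is at least $e^{-(1+\tau)\theta x^2/2}-o(1)$.

**Failure.** Suppose that $\theta>0$, so that $\beta\to\infty$, and allow any $g\ge0$. Put $J=\lfloor(1-\tau)\beta x^2\rfloor$. We show that the prediction is wrong whenever (9) holds and $\mathcal E_J$ fails.

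Let $t^*$ maximize $S$ on $\{r+1,\dots,r+1+J\}$. By (10), $S_{t^*}-S_{r+1}\ge\tau\beta/2$ and $\nu_{t^*}\ge1$. The token $k=z_{t^*}$ therefore differs from $y$ and occurs at another position $s$. Since $s$ is not a trigger position, $S_{t^*}-S_s\le2T/x$.

Up to a common shift, the logit of any token $k'$ is

$$\alpha\sum_{i:z_i=k'}\Big(\sigma_i+\rho\sum_{t\ge i}\frac{\sigma_t}t\Big).$$

The label occurs only at $r+1$. Using $\rho J/r\le2\beta/T$, we obtain

$$\frac{\xi_k-\xi_y}\alpha\ge\sigma_{t^*}+\sigma_s-\sigma_{r+1}-\rho\sum_{t=r+1}^{t^*-1}\frac{\sigma_t}t\ge\sigma_{t^*}\Big(1-e^{-g\tau\beta/2}+e^{-2gT/x}-\frac{2\beta}T\Big).$$

Recall that $\beta/T\to0$. If $g\ge8/(\tau T)$, then $1-e^{-g\tau\beta/2}\ge1-e^{-4\beta/T}>2\beta/T$. Otherwise $e^{-2gT/x}\ge e^{-16/(\tau x)}>2\beta/T$. In both cases $\xi_k>\xi_y$. By (11), the conditional success probability is at most $e^{-(1-\tau)\theta x^2/2}+o(1)$.

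**Conclusion.** The upper bound is trivial when $\theta=0$, and the lower bound is trivial when $\theta=\infty$. Let $\tau\to0$ in the two estimates. The accuracy is the integral over $x\in(0,1)$ of the conditional success probability. Fatou's lemma, applied to this probability and to its complement, proves both claims. ∎

## Appendix C. Other Proofs

### C.1 Proof of Lemma 1

Fix $t\notin\mathcal O$. There are four cases.

- If $t<r$, then $S_t=0$ and $S_{r+1}=a/(r+1)\ge a/\ell$.
- If $t>r$ and $z_t\ne q$, let $s<t$ be the last position of $\mathcal O$ before $t$. The prefixes ending at $s$ and $t$ contain the same positive number of triggers. Thus $S_s-S_t\ge a(1/s-1/t)\ge a/\ell^2$.
- If $z_t=q$ and $t<\ell$, then $t+1\in\mathcal O$ and $S_{t+1}-S_t=b-af_t(q)/(t+1)\ge a/(r+1)\ge a/\ell$.
- If $t=\ell$, let $s=\max\mathcal O$. Then $f_\ell(q)\le f_s(q)+1/\ell$, so $S_s-S_\ell\ge b-a/\ell\ge a/\ell$. ∎

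### C.2 Proof of Theorem 5

Fix $q$. Positive multiples do not affect correctness, so assume $\xi(z)=\sum_sH_s(z_s)$. Draw $z^0_1,\dots,z^0_{T-1}$ independently and uniformly from $[N]\setminus\{q\}$, and put $z^0_T=q$. Let $z^{(r)}$ be $z^0$ with position $r$ replaced by $q$. For uniform $r\in[T-1]$, this has law $\mathcal D_T$ given $q$. Its label is $y_r=z^0_{r+1}$, and

$$\xi(z^{(r)})=\xi(z^0)+\Delta_r,\qquad\Delta_r=H_r(q)-H_r(z^0_r).$$

Let $I$ be the set of odd elements, or the set of even elements, of $[T-2]$. Condition on $(z_r^0)_{r\in I}$. This fixes the vectors $(\Delta_r)_{r\in I}$, while the labels $(y_r)_{r\in I}$ remain independent and uniform on $N-1$ values.

Suppose that the model is correct on $z^{(r)}$ for every $r$ in a set $Q\subseteq I$ of size $m$. Let $(y_r')_{r\in Q}$ be any different tuple obtained by rearranging $(y_r)_{r\in Q}$. Add the inequalities comparing $y_r$ with $y'_r$. At least one is strict, and the terms from $\xi(z^0)$ cancel. Hence

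$$\sum_{r\in Q}(\Delta_r)_{y_r}>\sum_{r\in Q}(\Delta_r)_{y'_r}.$$

For each multiset of labels, at most one ordering satisfies all these inequalities. The probability of being correct throughout $Q$ is therefore at most

$$\binom{N+m-2}m(N-1)^{-m}\le\big(e(1/m+\varepsilon)\big)^m.$$

Let $X$ count the $r\in I$ on which the model is correct. Summing over $Q$ gives

$$\mathbb E\binom Xm\le\Big(\frac{e^2T}m\Big(\frac1m+\varepsilon\Big)\Big)^m.$$

We always have $X\le m+m\binom Xm^{1/m}$. Jensen's inequality yields $\mathbb EX\le m+e^2T(1/m+\varepsilon)$. Take $m=\lceil\sqrt T\rceil$, add the two parity classes and the position $r=T-1$, and divide by $T-1$. The result is $O(T^{-1/2}+N^{-1})$, uniformly in $q$. ∎

### C.3 Proof of Theorem 6

**The bound.** Fix a sequence $z^0$ with $z^0_{T-1}=z^0_T=q$ and no other occurrence of $q$. Let $z^{(r)}$ be obtained by exchanging positions $r$ and $T-1$. For uniform $z^0$ and $r$, this has law $\mathcal D_T$. Call $r$ *good* if $\sigma_{r+1}\ge2/3$ on $z^{(r)}$. It suffices to show that at most $4+5\sqrt B$ values are good.

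All the sequences $z^{(r)}$ have the same last token and the same token counts, so they have the same query $x_Q$. Let $s^0_t$ be the scores on $z^0$. For $t\le T-2$ and $t\ne r$, the score on $z^{(r)}$ is

$$s_t^0+\Delta_r\frac{\mathbb 1\{t\ge r\}}t,\qquad\Delta_r=\big(w_1(q)-w_1(z_r^0)\big)^\top W_K^2x_Q,\qquad|\Delta_r|\le2B.$$

If $r$ is good, the score at $r+1$ exceeds every other score by at least $\log2$.

Put $R=\sqrt{6B}$. Let $r_1<\dots<r_m$ be good values of one parity in $[R,T-3]$, and put $t_i=r_i+1$. Suppose that $m\ge2$. For $i<m$, comparing $t_i$ with $t_{i+1}$ on $z^{(r_i)}$ gives

$$\log2\le s^0_{t_i}-s^0_{t_{i+1}}+2B\Big(\frac1{t_i}-\frac1{t_{i+1}}\Big).$$

Since $t_1<r_m$, comparing $t_m$ with $t_1$ on $z^{(r_m)}$ gives

$$\log2\le s^0_{t_m}-s^0_{t_1}+\frac{2B}{t_m}.$$

Adding these inequalities yields $m\log2\le2B/t_1$. Each parity class thus has at most $1+3B/R$ good values in $[R,T-3]$. At most $R+2$ values lie outside this interval. The total is at most $4+R+6B/R\le4+5\sqrt B$.

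**Attainment.** Under (3), $w_1(k)^\top W_K^2x_Q=B\,\mathbb 1\{k=q\}$, and the scores are $B(f_t(q)-\mathbb 1\{z_t=q\})$. Suppose that $t_o=r+1\le\sqrt B/3$.

A non-trigger position $t_o+j$ with $1\le j\le t_o$ has a score below that of $t_o$ by at least $Bj/(2t_o^2)\ge4j$. Every other competing position is below by at least $B/(2t_o)\ge\frac32\log T$. Therefore

$$\frac{1-\sigma_{t_o}}{\sigma_{t_o}}\le\sum_{j\ge1}e^{-4j}+T^{-1/2}\le\frac12.$$

At least $\sqrt B/3-2$ values of $r$ satisfy $r+1\le\sqrt B/3$, which proves the claim. ∎
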